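# Learning Under a False Discovery Rate Constraint: Inner Approximation and Set Disjointness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the classes of classifiers, countable or not, relative to which one can consistently minimize the false nondiscovery rate (FNDR) subject to a bound on the false discovery rate (FDR). A consistent rule exists if and only if every classifier in the class is, up to a null set, a union of sets from one countable family that can be estimated from unlabeled data. The condition does not depend on the level. When it holds, the excess FDR can be made $O(n^{-1/2}\log^{3/2}n)$ uniformly over distributions. If the features have a density with respect to a known measure, the family can be fixed in advance, and a Borel class has such a family for every measure if and only if it does not contain the infinite set disjointness matrix. The answer is one-sided: the open halfspaces of $\ell^2$ are learnable, and the closed halfspaces are not.

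## Contents

1. Introduction
2. Estimable Bases
3. Strong Consistency
4. Extracting a Base from a Rule
5. Set Disjointness
6. Conclusion

## 1. Introduction

A screening procedure should miss few targets, and only a limited fraction of the cases it flags should be false alarms. Scott, Bellala and Willett [16] posed this as a learning problem: given labeled data, minimize the FNDR subject to FDR $\le\alpha$. They proved finite sample guarantees relative to any countable class of classifiers. They also indicated, without proof, that their constrained rule could be made universally consistent, and they asked for extensions to uncountable classes.

In ordinary classification, a single rule competes asymptotically with all classifiers at once [18]. The same is true for a weighted sum of FDR and FNDR [16]. In these problems the comparison class affects only the rate of convergence. We show that under an FDR constraint the class determines whether learning is possible at all, and we identify the classes for which it is.

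Our first theorem applies to an arbitrary class. It says that a consistent rule exists exactly when the class can be approximated *from the inside* by a countable family of sets that is estimable from unlabeled data. The main step extracts such a family from any consistent rule. Thus the countability assumed in [16] is necessary in a precise sense: whatever can be learned at all can be learned by a rule of their type, run on a countable list of candidates.

Our second theorem is combinatorial. When the rule may depend on a dominating measure, set disjointness is the only obstruction. In particular, the class of all classifiers is not learnable, so the universally consistent extension anticipated in [16, Section 5] does not exist. The theorems proved in that paper are unaffected.

### 1.1. Notation

Let $\mathcal X$ be a standard Borel space. Let $(X,Y)\in\mathcal X\times\{0,1\}$ have law $P$, with marginal $P_X$ and $\eta(x):=P(Y=1\mid X=x)$. A *classifier* is a Borel set $h\subseteq\mathcal X$, identified with its indicator. A *randomized classifier* is a Borel function $g:\mathcal X\to[0,1]$ giving the probability of declaring a discovery. Put

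$$D(g):=\mathbf E\,g(X),\qquad FP(g):=\mathbf E[(1-Y)g(X)],\qquad FN(g):=\mathbf E[Y(1-g(X))].$$

As in [16, 19], the FDR and FNDR are

$$\mathcal R_D(g):=\frac{FP(g)}{D(g)},\qquad \mathcal R_{ND}(g):=\frac{FN(g)}{1-D(g)},$$

where, following [16], a zero denominator gives the value $\infty$. For a level $\alpha\in[0,1)$ we also use

$$\Delta(g):=FP(g)-\alpha D(g)=\int(1-\alpha-\eta)\,g\,dP_X .$$

Call $h$ *feasible* if $\mathcal R_D(h)\le\alpha$. For a class $\mathcal H$ of classifiers, let

$$\mathcal R^*_{\mathcal H,\alpha}:=\inf\{\mathcal R_{ND}(h):h\in\mathcal H\text{ feasible}\},\qquad\inf\emptyset:=\infty .$$

A *rule* maps $n$ independent observations from $P$ to a randomized classifier $\hat g_n$, with $\hat g_n(x)$ jointly Borel in the data and $x$. Its output need not lie in $\mathcal H$. Consider the events

$$\{D(\hat g_n)>0,\ \mathcal R_D(\hat g_n)>\alpha+\epsilon\}\ \cup\ \{\mathcal R_{ND}(\hat g_n)>\mathcal R^*_{\mathcal H,\alpha}+\epsilon\}.$$

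The rule is *consistent* for $(\mathcal H,\alpha)$ at $P$ if, for every $\epsilon>0$, their probabilities tend to zero. It is *strongly consistent* if, for every $\epsilon>0$, almost surely only finitely many occur. A rule may therefore decline to make discoveries when the level is unattainable.

A *model* is a set $\mathcal M$ of probability measures on $\mathcal X$ such that $\nu\ll\mu\in\mathcal M$ implies $\nu\in\mathcal M$. The distribution-free setting is the model of all probability measures. We write $\mu_A:=\mu(\cdot\mid A)$.

Finally, fix a countable algebra generating the Borel sets of $\mathcal X$. An *elementary function* is a rational linear combination of indicators of its members. These functions are dense in $L^1(\mu)$ for every probability measure $\mu$.

### 1.2. Related Concepts

Balsubramani et al. [3] prove uniform deviation bounds for conditional probabilities over VC classes, and hence for FDR and FNDR. Consistent rules for general constraints, including precision constraints, have been developed, typically under strict feasibility [13, 14]. Kalan and Kpotufe [11] classify distribution-free rates for Neyman-Pearson learning over VC classes. The case $\alpha=0$ of our problem is a relative of reliable learning [10]. These works do not give a necessary and sufficient condition on the class for consistency under an FDR constraint.

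Adams and Nobel [1] show that separable VC classes have finite bracketing numbers under every measure. Van Handel [20] shows that, for separable classes, this property is equivalent to the universal Glivenko-Cantelli property and to the absence of a Boolean $\sigma$-independent sequence. His theorem is the closest antecedent of our Theorem 2, which replaces finitely many two-sided brackets by countably many one-sided ones. We borrow his use of compact sets of positive measure to pass to an infinite pattern.

Our necessity arguments use Baire category and diagonalization in ways familiar from the theory of consistent testing [6, 8] and from locking sequences in inductive inference [4]. Lemma 3 is similar in spirit to the hypergraph container method [2, 15], although it uses no result of that theory.

### 1.3. Connections to Neyman-Pearson Classification

In Neyman-Pearson classification [17] at a positive level, replacing $g$ by $(1-s)g$ makes the constraint strict at small cost. Any sufficiently good $L^1$ approximation is then feasible. This device fails for the FDR because a ratio is unchanged by scaling.

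For a given $P$ the failure matters only at the *critical level* $\alpha=1-\operatorname{ess\,sup}\eta$, an analogue of the critical level in multiple testing [5]. Noise-free labels with $\alpha=0$ are critical, as is any problem with $\eta=(1-\alpha)\mathbf 1_h$ and $P_X(h)>0$. Here a rule must tolerate a vanishing amount of empirical excess FDR, and must find candidates whose excess vanishes at least as fast. Our theorems say when this can be done. Corollary 2 restates the answer in terms of levels slightly above the critical one.

### 1.4. Overview

Section 2 states the general characterization. Sections 3 and 4 prove sufficiency and necessity. Section 5 gives the combinatorial characterization and examples, and Section 6 discusses what remains open.

## 2. Estimable Bases

A sequence of Borel sets is a *$\mu$-base* for $\mathcal H$ if every $h\in\mathcal H$ equals, up to a $\mu$-null set, the union of some of them. This is the notion of a base in topology, taken modulo null sets.

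A *kernel* is a bounded Borel function $T:\mathcal X^k\times\mathcal X\to\mathbb R$, where $k\ge0$. Write

$$T^\mu(x):=\int T(x_1,\dots,x_k,x)\,\mu(dx_1)\cdots\mu(dx_k).$$

Thus $T^\mu(x)$ has an unbiased estimate based on $k$ unlabeled observations. We say that $\mathcal H$ has an *estimable base* on $\mathcal M$ if there is one sequence of kernels $T_1,T_2,\dots$ such that, for every $\mu\in\mathcal M$, the sets $\{T_j^\mu>0\}$ form a $\mu$-base for $\mathcal H$.

Set $r_n:=6(\log n)^{3/2}/\sqrt n$.

**Theorem 1.** *For any class $\mathcal H$ and any model $\mathcal M$, the following are equivalent.*

*(a) For some $\alpha\in[0,1)$, some rule is consistent for $(\mathcal H,\alpha)$ at every $P$ with $P_X\in\mathcal M$.*

*(b) $\mathcal H$ has an estimable base on $\mathcal M$.*

*(c) For every $\alpha\in[0,1)$, some rule is strongly consistent for $(\mathcal H,\alpha)$ at every $P$ with $P_X\in\mathcal M$, and satisfies, for all $P$ and all $n\ge2$,*

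$$\mathbf P\big(D(\hat g_n)>0,\ \mathcal R_D(\hat g_n)>\alpha+r_n\big)\le 6/n^2. \tag{1}$$

Condition (b) involves neither labels nor levels, and the theorem makes no measurability assumption on $\mathcal H$ as a family. Clearly (c) implies (a). Before proving the other implications, we record two consequences.

**Corollary 1.** *Let $\mathcal M=\{\nu:\nu\ll\mu\}$ for a fixed probability measure $\mu$. Then (a)–(c) hold if and only if $\mathcal H$ has a $\mu$-base.*

*Proof.* Condition (b) supplies a $\mu$-base. Conversely, a $\mu$-base is a $\nu$-base for all $\nu\ll\mu$, and its indicators are kernels with $k=0$. $\square$

The second consequence concerns FDR control without slack. Call a family of rules $\hat g_{n,\beta}$, indexed by the level $\beta\ge0$, *exact* if

$$\sup_{\beta,P}\ \mathbf P\big(D(\hat g_{n,\beta})>0,\ \mathcal R_D(\hat g_{n,\beta})>\beta\big)\to0 .$$

Say that it *achieves margin* $(s_n)$, where $s_n\ge0$, if $\mathbf P(\mathcal R_{ND}(\hat g_{n,\alpha+s_n})>\mathcal R^*_{\mathcal H,\alpha}+\epsilon)\to0$ for all $\alpha\in[0,1)$, all $\epsilon>0$, and all $P$ with $P_X\in\mathcal M$.

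**Corollary 2.** *If $\mathcal H$ has an estimable base on $\mathcal M$, some exact family achieves margin $(r_n)$. Otherwise no exact family achieves any margin tending to zero, however slowly.*

*Proof.* For the first claim, use the rule of (c) at level $\beta-r_n$, and output $0$ if $\beta-r_n\notin[0,1)$. For the second, if an exact family achieves margin $s_n\to0$, then $\hat g_{n,s_n}$ is consistent at level $0$, so (a) holds. $\square$

## 3. Strong Consistency

We prove that (b) implies (c). The rule is a version of the constrained rule in [16, Section 5], including that paper's device of discarding classifiers with few discoveries or nondiscoveries. Its candidates come from the base.

Use the first $\lfloor n/2\rfloor$ observations, without labels, to estimate the functions $T_j^{P_X}$. If $T_j$ has $k_j$ integration variables, let $\hat T_j(x)$ be its average over as many disjoint blocks of $k_j$ observations as possible. Put $\hat T_j:=T_j$ if $k_j=0$, and $\hat T_j:=0$ if no block is available.

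A *recipe* is one of the following:

- an elementary function with values in $[0,1]$, which produces itself;
- a finite set $I$ of indices and a rational $t>0$, which produce the classifier $\bigcup_{j\in I}\{\hat T_j>t\}$.

Enumerate the recipes, and let $\mathcal G_n$ be the list produced by the first $n$ of them.

Compute empirical versions $\hat D,\hat\Delta,\widehat{FN}$ from the remaining observations. Let $\tau_n:=\sqrt{3\log n/n}$ and $p_n:=1/\log n$. Call $g\in\mathcal G_n$ *admissible* if

$$\min\{\hat D(g),1-\hat D(g)\}\ge p_n+\tau_n\qquad\text{and}\qquad\hat\Delta(g)\le2\tau_n .$$

Let $\hat g_n$ be the first admissible candidate minimizing $\hat{\mathcal R}_{ND}:=\widehat{FN}/(1-\hat D)$. If none is admissible, let $\hat g_n:=0$.

Condition on the first part of the sample. By Hoeffding's inequality [9] and the union bound, with probability at least $1-6/n^2$ all three empirical quantities are within $\tau_n$ of their means throughout $\mathcal G_n$. On this event every admissible $g$ has $D(g)\in[p_n,1-p_n]$ and $\Delta(g)\le3\tau_n$. Hence $\mathcal R_D(g)\le\alpha+3\tau_n/p_n\le\alpha+r_n$, which proves (1). On the same event, every admissible $g$ satisfies

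$$|\hat{\mathcal R}_{ND}(g)-\mathcal R_{ND}(g)|=\frac{\big|\widehat{FN}(g)-FN(g)+\mathcal R_{ND}(g)\big(\hat D(g)-D(g)\big)\big|}{1-\hat D(g)}\le\frac{2\tau_n}{p_n}. \tag{2}$$

By the Borel-Cantelli lemma, almost surely the event holds for all large $n$. It remains to find good admissible candidates.

**Lemma 1.** *Let $\mu=P_X\in\mathcal M$, let $h\in\mathcal H$ be feasible, and let $0<\gamma<1$. There is a recipe whose output $g_n$ almost surely satisfies $\|g_n-\mathbf 1_h\|_{L^1(\mu)}\le\gamma$ and $\Delta(g_n)\le1/n$ for all large $n$.*

*Proof.* First suppose that $S:=\{\eta>1-\alpha\}$ has positive measure. The function $g:=(1-\gamma/2)\mathbf 1_h+(\gamma/2)\mathbf 1_S$ is within $\gamma/2$ of $\mathbf 1_h$ and has $\Delta(g)<0$. A sufficiently close elementary approximation with values in $[0,1]$ is the required recipe.

Now suppose that $\eta\le1-\alpha$ a.e. Feasibility forces $\eta=1-\alpha$ a.e. on $h$. Therefore $\Delta(g)\le\mu(g\setminus h)$ for every classifier $g$.

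By (b), there are a finite $I$ and a rational $t>0$ such that $T_j^\mu\le0$ a.e. on $h^c$ for all $j\in I$, and the set $B:=\bigcup_{j\in I}\{T_j^\mu>2t\}$ satisfies $\mu(h\setminus B)\le\gamma/2$. Use the recipe $(I,t)$.

Hoeffding's inequality gives $c>0$ such that $\mathbf P(|\hat T_j(x)-T_j^\mu(x)|\ge t)\le2e^{-cn}$ for all $x$, all $j\in I$, and all large $n$. By Fubini's theorem,

$$\mathbf E\big[\mu(g_n\setminus h)+\mu(B\setminus g_n)\big]\le2|I|e^{-cn}.$$

By Markov's inequality and Borel-Cantelli, almost surely the bracketed quantity is eventually at most $1/n$. Both conclusions follow. $\square$

Let $h\in\mathcal H$ be feasible with finite FNDR, so that $0<D(h)<1$. Take $0<\gamma<\min\{D(h),1-D(h)\}$. Almost surely, the candidate $g_n$ of Lemma 1 is eventually in $\mathcal G_n$ and admissible. By (2),

$$\limsup_n\mathcal R_{ND}(\hat g_n)\le\limsup_n\mathcal R_{ND}(g_n)\le\frac{FN(h)+\gamma}{1-D(h)-\gamma}.$$

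Let $\gamma\to0$ along a sequence, and let $h$ run through a minimizing sequence for $\mathcal R^*_{\mathcal H,\alpha}$. This proves (c). $\square$

When $\mathcal R^*_{\mathcal H,\alpha}<\infty$, the proof shows that the rule eventually makes discoveries. Randomization enters only in the first case of Lemma 1. If $\mu$ has no atoms, Lyapunov's convexity theorem replaces the function $g$ there by a set with the same $\Delta$ and the same distance from $h$, so nonrandomized candidates suffice.

## 4. Extracting a Base from a Rule

We prove that (a) implies (b). The idea is that a consistent rule must notice a small amount of additional label noise inside $h$, yet must ignore every small addition of negative examples outside $h$. Its expected response to added negative examples therefore reveals sets lying inside $h$.

Fix a rule as in (a). Let $\mathcal F$ be the smallest collection of functions of finitely many variables in $\mathcal X$ with the following properties:

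- It contains the elementary functions, including the rational constants.
- For each $n$ and $y\in\{0,1\}^n$, it contains the function sending $(x_1,\dots,x_n,x)$ to the value at $x$ of the rule trained on $(x_i,y_i)_{i\le n}$.
- It is closed under sums, products, permutations of variables, and the addition of dummy variables.

The collection $\mathcal F$ is countable and consists of bounded Borel functions. We show that its members are the kernels required in (b).

Fix $\mu\in\mathcal M$. Consider the functions on $\mathcal X^m$ obtained from members of $\mathcal F$ by integrating some variables, possibly none, against $\mu$. Let $\mathcal V_m$ be their closure in the supremum norm.

**Lemma 2.** *Each $\mathcal V_m$ is a real algebra that contains the constants and is closed under permutations of variables and under $F\mapsto F_+:=\max\{F,0\}$. Adding a dummy variable maps $\mathcal V_m$ into $\mathcal V_{m+1}$. Integrating one variable against a probability measure $\nu\ll\mu$ maps $\mathcal V_{m+1}$ into $\mathcal V_m$.*

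*Proof.* A sum or product of two integrals can be written as a single integral by using disjoint integration variables. Real scalars are limits of rational ones, and $F_+$ is a uniform limit of polynomials in $F$. The claims about permutations and dummy variables are immediate.

For the last claim, let $F\in\mathcal V_{m+1}$. If $f$ is elementary, integrating one variable of $F$ against $f\,d\mu$ gives a member of $\mathcal V_m$, because $\mathcal F$ is closed under products. The result is uniformly within $\|F\|_\infty\|f-d\nu/d\mu\|_{L^1(\mu)}$ of the integral against $\nu$. This can be made arbitrarily small. $\square$

Fix $h\in\mathcal H$. If $\mu(h)=1$, the constant kernel $1$ represents $h$, so assume $\mu(h^c)>0$. Let $\mathcal N$ be the set of probability measures $\sigma\ll\mu$ concentrated on $h^c$, and let

$$\mathcal J:=\{F\in\mathcal V_1:F\ge0,\ F=0\ \mu\text{-a.e. on }h^c\}.$$

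The next lemma turns a polynomial that separates measures into a function that separates points.

**Lemma 3.** *Let $W\subseteq h$ have positive measure. Suppose that $K\in\mathcal V_n$ takes values in $[0,1]$ and*

$$\int K\,d\sigma^n\ge\tfrac12\quad\text{for all }\sigma\in\mathcal N,\qquad\int K\,d\mu_W^n<\tfrac14. \tag{3}$$

*Then some $F\in\mathcal J$ has $\int F\,d\mu_W>0$.*

*Proof.* Let $M:=2n^2$. Let $U(x_1,\dots,x_M)$ be the average of $K(x_{i_1},\dots,x_{i_n})$ over all $n$-tuples of distinct indices. Then $U$ is symmetric and lies in $\mathcal V_M$.

Given sets $A_1,\dots,A_M\subseteq h^c$ of positive measure, apply (3) to $\sigma=M^{-1}\sum_i\mu_{A_i}$. In the expansion of $\sigma^n$, the terms with a repeated index have total weight at most $\binom n2/M\le1/4$. Hence

$$\int U\,d(\mu_{A_1}\otimes\cdots\otimes\mu_{A_M})\ge\tfrac14 .$$

Every measurable subset of $(h^c)^M$ can be approximated in measure by finite disjoint unions of rectangles. It follows that $U\ge1/4$ a.e. on $(h^c)^M$.

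Put $G:=(1/4-U)_+\in\mathcal V_M$ and

$$m_j:=\int G\,d\big(\mu_W^{\,j}\otimes\mu_{h^c}^{\,M-j}\big).$$

We have $m_0=0$ and $m_M\ge1/4-\int K\,d\mu_W^n>0$. Let $j$ be the first index with $m_j>0$, and define

$$F(x):=\int G(x,\cdot)\,d\big(\mu_W^{\,j-1}\otimes\mu_{h^c}^{\,M-j}\big).$$

This function is nonnegative and belongs to $\mathcal V_1$ by Lemma 2. Since $G$ is symmetric, $\int F\,d\mu_{h^c}=m_{j-1}=0$ and $\int F\,d\mu_W=m_j>0$. $\square$

**Lemma 4.** *For every $W\subseteq h$ of positive measure, there are $n$ and $K\in\mathcal V_n$ with values in $[0,1]$ satisfying (3).*

*Proof.* For a probability measure $\nu$ on $\mathcal X$, define

$$P_\nu:=\tfrac12\,\mu_W\otimes\mathrm{Bernoulli}(1-\alpha)+\tfrac12\,\nu\otimes\delta_0,\qquad u_n(\nu):=\mathbf E_{P_\nu}\int\hat g_n\,d\mu_W .$$

The marginal of $P_\nu$ lies in $\mathcal M$ whenever $\nu\ll\mu$.

If $\nu\in\mathcal N$, then $h$ has FDR $\alpha$ and FNDR $0$ under $P_\nu$. Every $g$ satisfies

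$$\mathcal R_{ND}(g)\ge FN(g)=\tfrac{1-\alpha}2\Big(1-\int g\,d\mu_W\Big),$$

so consistency gives $u_n(\nu)\to1$.

The set $\mathcal N$ is convex and complete in total variation, and each $u_n$ is continuous on it. The closed sets $\{\nu\in\mathcal N:u_n(\nu)\ge1/2\text{ for all }n\ge k\}$, $k\ge1$, cover $\mathcal N$. By Baire's theorem, one of them contains a ball. Thus there are $\nu_0\in\mathcal N$, $s\in(0,1)$ and $k$ such that

$$u_n\big((1-s)\nu_0+s\sigma\big)\ge\tfrac12\qquad\text{for all }\sigma\in\mathcal N,\ n\ge k. \tag{4}$$

Now take $\nu_*:=(1-s)\nu_0+s\mu_W$. Under $P_{\nu_*}$ we have $\eta\le(1-\alpha)/(1+s)$. Every $g$ with $D(g)>0$ therefore has FDR at least $1-(1-\alpha)/(1+s)>\alpha$. Consistency forces $\mathbf P(D(\hat g_n)>0)\to0$, and so $u_n(\nu_*)\to0$. Fix $n\ge k$ with $u_n(\nu_*)<1/4$.

Let $K(x_1,\dots,x_n)$ be the expectation of $\int\hat g_n\,d\mu_W$ when the observations are independent and the $i$th has law $P_{(1-s)\nu_0+s\delta_{x_i}}$. This law is a mixture, with fixed weights, of

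$$\mu_W\otimes\delta_1,\qquad\mu_W\otimes\delta_0,\qquad\nu_0\otimes\delta_0,\qquad\delta_{x_i}\otimes\delta_0 .$$

Expanding the product and applying Lemma 2 shows that $K\in\mathcal V_n$. For every probability measure $\sigma$,

$$\int K\,d\sigma^n=u_n\big((1-s)\nu_0+s\sigma\big).$$

So (3) follows from (4) and the choice of $n$. $\square$

To finish, choose $F_l\in\mathcal J$ with $\mu(F_l>0)\to\sup_{F\in\mathcal J}\mu(F>0)$. The function

$$F_*:=\sum_{l\ge1}\frac{2^{-l}F_l}{1+\|F_l\|_\infty}$$

lies in $\mathcal J$ and attains the supremum. If $W:=h\setminus\{F_*>0\}$ had positive measure, Lemmas 3 and 4 would give $F\in\mathcal J$ with $\mu(F_*+F>0)>\mu(F_*>0)$, a contradiction. Hence $h=\{F_*>0\}$ up to a null set.

Choose $T_l\in\mathcal F$ with $\|T_l^\mu-F_*\|_\infty\le1/l$. Then $T_l-1/l\in\mathcal F$, and

$$\{F_*>2/l\}\subseteq\{(T_l-1/l)^\mu>0\}\subseteq\{F_*>0\}.$$

The union of the middle sets equals $h$ a.e. Since $\mathcal F$ depends on neither $\mu$ nor $h$, this proves (b) and completes the proof of Theorem 1. $\square$

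## 5. Set Disjointness

We now describe the classes that have a base for every measure. Say that $\mathcal H$ *contains disjointness* if there are a Borel map $\xi:2^{\mathbb N}\to\mathcal X$ and classifiers $h^a\in\mathcal H$, $a\subseteq\mathbb N$, such that

$$\xi(b)\in h^a\iff a\cap b=\emptyset\qquad\text{for all }a,b\subseteq\mathbb N .$$

Call $\mathcal H$ a *Borel class* if $\mathcal H=\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is standard Borel and $R:=\{(\theta,x):x\in h_\theta\}$ is Borel.

**Theorem 2.** *For a Borel class $\mathcal H$ and any $\alpha\in[0,1)$, the following are equivalent.*

*(i) For every $\mu$, some rule is consistent for $(\mathcal H,\alpha)$ at all $P$ with $P_X=\mu$ and $\mathcal R^*_{\mathcal H,\alpha}<\infty$.*

*(ii) For every $\mu$, some rule satisfying (1) is strongly consistent for $(\mathcal H,\alpha)$ at all $P$ with $P_X\ll\mu$.*

*(iii) For every $\mu$, the class $\mathcal H$ has a $\mu$-base.*

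*(iv) $\mathcal H$ does not contain disjointness.*

*The implication from (i) to (iv) holds for arbitrary classes.*

Thus disjointness prevents learning even when the marginal is known and feasibility is promised. By Corollary 1, (iii) implies (ii), which plainly implies (i). The next lemma is the basis for (i) $\Rightarrow$ (iv).

**Lemma 5.** *Let $\mathcal C$ be the class of closed subsets of $[0,1]$. No rule is consistent for $(\mathcal C,\alpha)$ at all $P$ with uniform marginal and $\mathcal R^*_{\mathcal C,\alpha}<\infty$.*

*Proof.* Suppose there is such a rule, and let $v_n(\eta):=\mathbf E_\eta\int_{1/2}^1\hat g_n(x)\,dx$. For each $n$ there are bounded functions $w_y$ with

$$v_n(\eta)=\sum_{y\in\{0,1\}^n}\int w_y(x_1,\dots,x_n)\prod_i\eta(x_i)^{y_i}(1-\eta(x_i))^{1-y_i}\,dx_1\cdots dx_n .$$

Approximating $w_y$ in $L^1$ by linear combinations of indicators of boxes shows that $v_n$ is continuous under weak-$*$ convergence of $[0,1]$-valued sequences in $L^\infty$.

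Put $c_k:=k/(k+1)$ and $A_1:=[1/2,1]$. We construct decreasing sets $A_k$, each a finite union of closed intervals with total length $1/(4c_k)$, and integers $n_1<n_2<\cdots$. Writing

$$\eta_k:=(1-\alpha)\big(\mathbf 1_{[0,1/4]}+c_k\mathbf 1_{A_k}\big),$$

we require $v_{n_i}(\eta_k)<1/8$ for all $i\le k$.

Suppose $A_k$ has been chosen. Under $\eta_k$, the set $[0,1/4]$ is feasible with finite FNDR, and every $g$ satisfies $\Delta(g)\ge(1-\alpha)(1-c_k)\int_{1/2}^1g$. Consistency gives $v_n(\eta_k)\to0$, so we can choose $n_k$.

To form $A_{k+1}$, cut each interval of $A_k$ into $L$ equal pieces. From each piece keep a closed subinterval of relative length $c_k/c_{k+1}$. As $L\to\infty$, the resulting $\eta_{k+1}$ converges weak-$*$ to $\eta_k$. A large $L$ therefore preserves the $k$ strict inequalities.

The set $A:=\bigcap_kA_k$ is closed and has measure $1/4$. The functions $\eta_k$ converge pointwise to $\eta_\infty:=(1-\alpha)\mathbf 1_{[0,1/4]\cup A}$, so $v_{n_i}(\eta_\infty)\le1/8$ for all $i$. But under $\eta_\infty$, the closed set $[0,1/4]\cup A$ is feasible with FNDR zero. Consistency then requires $\liminf_nv_n(\eta_\infty)\ge1/4$, a contradiction. $\square$

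*Proof that (i) implies (iv).* Suppose $\mathcal H$ contains disjointness. Enumerate the open intervals with rational endpoints as $J_1,J_2,\dots$, and put $\varphi(t):=\xi(\{i:t\in J_i\})$ for $t\in[0,1]$. Every closed $C\subseteq[0,1]$ equals $\varphi^{-1}(h^a)$, where $a=\{i:J_i\cap C=\emptyset\}$.

Let $\mu$ be the image of Lebesgue measure under $\varphi$. The error rates of $g$ for $(\varphi(X),Y)$ equal those of $g\circ\varphi$ for $(X,Y)$. In particular, the optimum over $\mathcal H$ in the first problem is at most the optimum over $\mathcal C$ in the second. Applying the rule in (i) to the data $(\varphi(X_i),Y_i)$, and composing its output with $\varphi$, contradicts Lemma 5. $\square$

For the remaining implication, fix $\mu$ and a Polish topology on $\mathcal X$ generating its Borel sets. For $S\subseteq\Theta\times\mathcal X$, write $S(\theta)$ for its section at $\theta$. Continuity and measurability of set-valued maps refer to the separable pseudometric $\mu(A\triangle B)$. If $S$ is Borel, so is $\theta\mapsto S(\theta)$, because $\theta\mapsto\mu(S(\theta)\triangle A)$ is Borel for each $A$.

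We use two standard facts.

- Countably many Borel subsets of a Polish space can be made open in a finer Polish topology with the same Borel sets [12, 13.1 and 13.3].
- A Borel map from a Polish space to a separable metric space has a continuous restriction to some dense $G_\delta$ set [12, 8.38].

**Lemma 6.** *There are a Polish topology on $\Theta$ generating its Borel sets, and closed sets $S_l\subseteq R$ and $C_l\subseteq R^c$ for $l\ge1$, such that $h_\theta$, $S_l(\theta)$ and $C_l(\theta)$ are continuous in $\theta$, and*

$$\mu(h_\theta\setminus S_l(\theta))\le1/l,\qquad\mu(h_\theta^c\setminus C_l(\theta))\le1/l\qquad\text{for all }\theta .$$

*Proof.* Call a Borel set $S\subseteq\Theta\times\mathcal X$ *regular* if, for every $\epsilon>0$, it is contained in a countable union $O=\bigcup_iQ_i\times V_i$ with $Q_i$ Borel, $V_i$ open, and $\mu(O(\theta)\setminus S(\theta))\le\epsilon$ for all $\theta$.

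Borel rectangles are regular by outer regularity of $\mu$. Countable unions of regular sets are regular, using tolerances $\epsilon2^{-i}$.

Suppose regular sets $S^k$ decrease to $S$, and choose $O^k\supseteq S^k$ with tolerance $\epsilon/2$. Let $Q^k$ be the Borel set of those $\theta$ for which $k$ is the first index with $\mu(S^k(\theta)\setminus S(\theta))\le\epsilon/2$. Then $\bigcup_k\big(O^k\cap(Q^k\times\mathcal X)\big)$ covers $S$ with tolerance $\epsilon$. By the monotone class theorem, every Borel set is regular.

Apply this to $R^c$ and $R$ with tolerance $1/l$, and take complements to obtain $S_l$ and $C_l$. Closedness of these sets and continuity of the stated maps require only that countably many Borel subsets of $\Theta$ be open. The first standard fact completes the proof. $\square$

*Proof that (iv) implies (iii).* Suppose $\mathcal H$ has no $\mu$-base. Using the topology of Lemma 6, we construct a copy of disjointness in four steps.

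*Step 1: Parameters at which inner approximation fails locally.* Call $Q\subseteq\Theta$ *$\gamma$-small* if there is a countable family of Borel sets such that each $h_\theta$, $\theta\in Q$, contains a.e. a member $B$ with $\mu(h_\theta\setminus B)<\gamma$. If $\Theta$ were $1/k$-small for every $k$, the corresponding families would together form a base. So fix $\gamma>0$ for which $\Theta$ is not $\gamma$-small.

By second countability, the union of all $\gamma$-small open sets is $\gamma$-small. Its complement $\Theta_0$ is therefore nonempty and closed. For a nonempty relatively open $U\subseteq\Theta_0$, let $I(U)$ be a Borel version of the essential intersection of $\{h_\theta:\theta\in U\}$. This is the largest set, up to null sets, contained a.e. in each of them. We claim that

$$\mu(h_\theta\setminus I(U))\ge\gamma\qquad\text{for all }\theta\in U. \tag{5}$$

If this failed at $\theta$, continuity would give an open $V\ni\theta$ with $V\cap\Theta_0\subseteq U$ and $\mu(h_{\theta'}\setminus I(U))<\gamma$ throughout $V\cap\Theta_0$. Both $V\cap\Theta_0$ and $V\setminus\Theta_0$ would be $\gamma$-small. Then $V$ would be $\gamma$-small, contradicting $\theta\in\Theta_0$.

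*Step 2: Points that a small perturbation can remove.* Let $(U_i)$ be a countable base of nonempty open sets for $\Theta_0$. Fix $l_0\ge2/\gamma$ and define

$$W(\theta):=S_{l_0}(\theta)\setminus\bigcup_{i:\,\theta\in U_i}I(U_i),\qquad\theta\in\Theta_0 .$$

The sets in this union are directed upward modulo null sets, so (5) gives $\mu(W(\theta))\ge\gamma/2$. The sets $W(\theta)$ are sections of the Borel set $S_{l_0}\setminus\bigcup_i(U_i\times I(U_i))$. Hence $W$ has a continuous restriction to a dense $G_\delta$ set $\Theta_1\subseteq\Theta_0$. Give $\Theta_1$ a compatible complete metric. It has the following property.

$(\ast)$ *If $\theta\in\Theta_1$ and $B\subseteq W(\theta)$ has positive measure, then every neighborhood of $\theta$ in $\Theta_1$ contains some $\theta'$ with $\mu(B\setminus h_{\theta'})>0$.*

Otherwise there is $U_i\ni\theta$ such that $B\subseteq h_{\theta'}$ a.e. for all $\theta'\in U_i\cap\Theta_1$. By density and continuity, this holds for all $\theta'\in U_i$. Thus $B\subseteq I(U_i)$ a.e., which is impossible because $B$ is disjoint from $I(U_i)$.

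*Step 3: Changing one entry of a finite array.* An *array* consists of finitely many rows $\theta_a\in\Theta_1$, finitely many columns $B_b$, and entries $E_{ab}\in\{W,C_1,C_2,\dots\}$. Each column is a compact set of positive measure, and we require

$$B_b\subseteq E_{ab}(\theta_a)\qquad\text{for all }a,b .$$

Rows may repeat and columns may overlap.

Suppose $E_{ab}=W$. We can change this entry to some $C_l$, keeping all other entries, by moving $\theta_a$ arbitrarily little and shrinking the columns. Indeed, by continuity, all $\theta'\in\Theta_1$ near $\theta_a$ satisfy

$$\mu\big(B_{b'}\cap E_{ab'}(\theta')\big)>0\qquad\text{for every }b'\ne b .$$

By $(\ast)$, one such $\theta'$ has $\mu(B_b\setminus h_{\theta'})>0$. Then $\mu(B_b\cap C_l(\theta'))>0$ for large $l$. Replace $\theta_a$ by $\theta'$, and replace each column by a compact subset of positive measure of the corresponding intersection. The requirements in the other rows persist because the columns only shrink.

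*Step 4: Passing to the limit.* Write $[k]:=\{1,\dots,k\}$. At stage $k$ we construct an array with rows $\theta^k_a$ and columns $B^k_b$ indexed by subsets of $[k]$, whose $(a,b)$ entry is $W$ exactly when $a\cap b=\emptyset$. Stage $0$ consists of any $\theta\in\Theta_1$ and a compact subset of $W(\theta)$ of positive measure.

At stage $k\ge1$, begin with row $a$ and column $b$ as copies of the previous row $a\cap[k-1]$ and column $b\cap[k-1]$, with the inherited entries. Use Step 3 to change, one at a time, the entries with $a\cap b=\{k\}$. Move each row by at most $2^{-k}$ in total. Then shrink each column to diameter at most $2^{-k}$.

For $a,b\subseteq\mathbb N$, the rows $\theta^k_{a\cap[k]}$ converge to some $\theta(a)\in\Theta_1$. The compact sets $B^k_{b\cap[k]}$ decrease to a single point $\xi(b)$, and $\xi$ is continuous.

If $a\cap b=\emptyset$, every pair $(\theta^k_{a\cap[k]},\xi(b))$ lies in the closed set $S_{l_0}\subseteq R$. If $a\cap b\ne\emptyset$, then from stage $\min(a\cap b)$ onward these pairs lie in one fixed closed set $C_l\subseteq R^c$. Taking limits, $\xi(b)\in h_{\theta(a)}$ exactly when $a\cap b=\emptyset$. This completes the proof of Theorem 2. $\square$

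### 5.1. Open and Closed Decision Regions

Call a class *learnable* if the conditions of Theorem 1 hold for the model of all probability measures.

Every class of open subsets of a Polish space is learnable, since a countable topological base is an estimable base with $k=0$. This includes all classifiers $\{f>0\}$ with $f$ continuous, without any restriction on capacity.

A class of finite VC dimension $d$ is learnable provided that each member is a pointwise limit of a sequence from a fixed countable subclass $\mathcal H_0$. To verify (a), use the rule of Section 3 with $\mathcal G_n=\mathcal H_0$ and with $\tau_n$ a sufficiently large multiple of $\sqrt{(d+1)\log n/n}$. The VC inequality [7] replaces the union bound, and dominated convergence supplies the candidates of Lemma 1.

By (b), a countable union of learnable classes is learnable. So is the class of all countable unions of members of a learnable class.

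In contrast, each of the following classes contains disjointness, and so is not learnable at any level.

- **Closed subsets of $[0,1]$.** Let $\xi$ be a homeomorphism onto the Cantor set, and take $h^a=\xi(\{b:a\cap b=\emptyset\})$.
- **Closed convex subsets of the plane.** Place the Cantor set on a circle and take convex hulls of the preceding sets.
- **Closed halfspaces of $\ell^2$.** Take $\xi(b)=(2^{-i}\mathbf 1_b(i))_{i\ge1}$ and $h^a=\{x:\sum_{i\in a}2^{-i}x_i\le0\}$.

The open counterpart of each class is learnable. In the first and third examples, the open and closed classes are obtained from each other by complementing every classifier. Hence no quantity invariant under complementation can characterize learnability. This rules out VC dimension, Rademacher averages, covering and bracketing numbers, and the Glivenko-Cantelli property.

### 5.2. Knowing the Marginal

The estimability requirement in Theorem 1 cannot be dropped. Knowledge of a dominating measure can make an otherwise unlearnable class learnable.

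**Proposition 1.** *The Borel class $\{[0,1]\setminus\{x_1,x_2,\dots\}:x_i\in[0,1]\}$ satisfies the conditions of Theorem 2, but is not learnable.*

*Proof.* For any $\mu$, the individual atoms of $\mu$ and the complement of their union form a $\mu$-base.

Now let $(T_j)$ be any sequence of kernels, and let $\lambda$ be Lebesgue measure. Draw $x_1,x_2,\dots$ independently from $\lambda$, and put

$$\mu:=\tfrac12\lambda+\sum_{l\ge1}2^{-l-1}\delta_{x_l}.$$

Define $\mu_i$ by replacing $\delta_{x_l}$ with $\lambda$ for all $l\ge i$. Then $\mu_i\to\mu$ in total variation, so $\|T_j^{\mu_i}-T_j^\mu\|_\infty\to0$ for each $j$.

Fix $j$ and a rational $t>0$. Given $x_1,\dots,x_{i-1}$, the event $\{T_j^{\mu_i}(x_i)>t\}$ has conditional probability $\lambda(T_j^{\mu_i}>t)$. For large $i$, this is at least $\lambda(T_j^\mu>2t)$. By Lévy's extension of the Borel-Cantelli lemma [21, Theorem 12.15], almost surely infinitely many of these events occur whenever their conditional probabilities have infinite sum.

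Taking all $j$ and $t$ together, almost surely every set $\{T_j^\mu>0\}$ of positive Lebesgue measure contains one of the atoms $x_i$. Therefore $[0,1]\setminus\{x_1,x_2,\dots\}$ is not $\mu$-a.e. a union of sets $\{T_j^\mu>0\}$. Condition (b) of Theorem 1 fails. $\square$

## 6. Conclusion

Consistent learning under an FDR constraint is equivalent to countable, estimable approximation from the inside. Consistency in probability at one level implies strong consistency at every level, with a nearly parametric distribution-free bound on the excess FDR. For Borel classes and a known dominating measure, set disjointness is the only obstruction. Exchanging the labels gives the corresponding results for a constraint on the FNDR, with each classifier replaced by its complement.

Proposition 1 shows that further obstructions arise when nothing is known about the marginal. Theorem 1 characterizes that case, but we do not know whether estimable bases can also be described by forbidden patterns. It also remains open to characterize learnability when the marginal has atoms and randomized classifiers are forbidden.
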